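# Counting Incentive Compatible Plans: An Index Theorem for the Fixed Points of the Constrained Bellman Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bellman operator of an incentive constrained problem may have several fixed points, and only the largest is the value function. We show that the others govern the number of incentive compatible plans.

We consider deterministic problems with finitely many states and actions, and a recursive utility that is continuous, strictly increasing in future utility and insensitive to the distant future. We assume that no eventually periodic plan meets a constraint with equality, which excludes countably many values of each outside option. If an incentive compatible plan exists, the number of $n$-period beginnings of such plans is asymptotic to $c_nn^k\lambda^n$, with $c_n$ positive and periodic. This holds even when no finite graph describes the plans. Each irreducible fixed point has a growth rate, $\lambda$ is the largest accessible rate, and $k+1$ is the length of the longest chain of accessible irreducible fixed points with that rate. Along residue classes of $n$, the utility of a random plan has a limit distribution. The top of its support is given by a fixed point, which need not be the value function.

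## 1 Introduction

In an incentive constrained problem the continuation utility of a plan must, at every date, be at least the value of an outside option. Rustichini [10] shows that the best such plan can be found by dynamic programming on the original state space. His operator is not a contraction, and he notes that uniqueness of the fixed point is lost.

That analysis selects one element of the set of incentive compatible plans and one fixed point of the operator. We ask about the rest. How many plans survive the constraint, and what do the other fixed points describe? The two questions have a common answer. Call a fixed point a *regime* if it is not the maximum of smaller ones. In a finite problem with generic outside options, each incentive compatible periodic plan belongs to one regime, and a plan can pass only from lower regimes to higher ones. The regimes, their order and their growth rates determine the exact order of growth of the number of plans (Theorem 2.7).

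When the constraint is vacuous, plans are paths in a finite graph and regimes are its communicating classes. Our formula then becomes the familiar one for powers of a nonnegative matrix, whose polynomial factor is given by the index theorem of Rothblum [9].

The closest work in economics is that of Berg and Kitti [2]. They measure the growth rate of equilibrium paths in repeated games by means of a finite graph. The graph is exact when there are finitely many "elementary subpaths", and they give approximations otherwise. They allow several players. We have one constraint per period, but we do not need a finite graph.

The closest exact asymptotics we know concern the probability that an autoregression stays nonnegative. After reversing time, this is a weighted count of plans with one state and discounted utility. Hinrichs, Kolb and Wachtel [6] treat innovations with a density. Vysotsky and Wachtel [11] treat innovations $\pm1$ with coefficient at most $2/3$, the range in which the utility of a plan essentially determines the plan. They need no genericity assumption, so our theorem does not contain theirs. Here exponentially many paths may deliver the same utility, the aggregator may be nonlinear, and there may be several regimes.

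Several of our tools are borrowed. Promised utility is the state variable of Abreu, Pearce and Stacchetti [1], and the observation that a binding constraint erases the past appears in Kocherlakota [8]. Counting through a countable graph whose long excursions are rare is the method of Hofbauer [7] and Buzzi [3]. The correspondence between fixed points and recurrent classes is in the spirit of Conley [4].

### 1.1 Examples

In each example there is one state, and action $a$ followed by continuation utility $y$ yields $W_a(y)$.

First let $W_a(y)=(a+y)/2$ with $a\in\{0,1,10,11\}$. The two low actions are unconstrained. The two high ones have an irrational outside option between 9 and 10, so a high action can never be followed by a low one. There are $(n+1)2^n$ beginnings of length $n$. The regimes are the fixed points 1 and 11, each with growth rate 2. The value of the problem is 11, but the utility of a random plan becomes uniform on $[0,1]$.

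Next let $W_a(y)=a+3y/4$ with $a\in\{0,1\}$, and let the outside option be an irrational constant $c\in(0,8/3)$. The two images of $[c,4]$ cover $[c,4]$, so every number in this interval is the utility of an incentive compatible plan. Take a plan with utility $c$. Its continuation utilities $y_t$ are irrational, hence distinct. Its first $t$ actions can be followed by exactly those incentive compatible plans whose utility is at least $y_t$. Infinitely many different sets of continuations therefore occur, and no finite graph describes the plans. Our theorem applies to this problem.

Finally let $W_a(y)=(a+y)/2$ with $a\in\{0,1\}$, and let the outside option be $1/2$. Action 0 can be used at most once, so there are $n+1$ beginnings, although the only regime is 1. The plan $0111\ldots$ meets its constraint with equality. Thus our formula for $k$ needs a genericity assumption.

## 2 The finite incentive constrained problem

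Let $S$ be a finite set of states and $X$ a finite set of feasible state and action pairs. The pair $x$ is available at the state $s(x)$ and leads to the state $F(x)$. Some pair is available at every state.

A *path* is a sequence $w=x_0\ldots x_{n-1}$ with $F(x_t)=s(x_{t+1})$. Its length is $|w|=n$, and its states are $s_0,\ldots,s_n$. A *cycle* is a nonempty path $\ell$ with $s_n=s_0$, and we call this state $s(\ell)$. A *plan* is an infinite path.

We write $W_x(y)$ for the aggregator, and $W_w=W_{x_0}\circ\cdots\circ W_{x_{n-1}}$.

**Assumption 2.1 (A.1)** *Each $W_x$ is a continuous, strictly increasing map of an interval $I=[m,M]$ into its interior.*

**Assumption 2.2 (A.2)** *The largest length $\delta_n$ of an interval $W_w(I)$ with $|w|=n$ tends to zero.*

The sequence $\delta_n$ is nonincreasing. The utility $U$ of a plan is the unique point common to the intervals $W_{x_0\ldots x_n}(I)$. Given outside options $D:X\to\mathbf R$, a plan is *incentive compatible* if $U(x_t,x_{t+1},\ldots)\ge D(x_t)$ for every $t$. Such plans from $s$ form a compact set. Their largest utility is $J^*(s)$, which is $-\infty$ if there are none.

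**Assumption 2.3 (A.3)** *For no $x$ is $D(x)$ the utility of an eventually periodic plan beginning with $x$.*

Assumption (A.2) is a uniform form of the biconvergence used in [10]. Discounted utility satisfies (A.1) and (A.2) on a large enough interval, for every discount factor in $(0,1)$. Assumption (A.3) allows ties between actions.

A *schedule* of $w$ is a sequence $y_0,\ldots,y_n$ in $I$ such that
$$y_t=W_{x_t}(y_{t+1})\ge D(x_t),\qquad t<n .$$
The path is *admissible for $v$* if it has a schedule with $y_n=v$. It is then admissible for every larger $v\in I$.

Fix weights $p_x>0$. The weight $p(w)$ of a path is the product of the weights of its pairs, and the weight of a set of paths is the sum of their weights. Unit weights give ordinary counting. Fix also a terminal function $V:S\to I\cup\{-\infty\}$ with $V\ge J^*$.

**Definition 2.4** *For $y\in I$, $N_n(s,y)$ is the weight of the paths $w$ of length $n$ from $s$ that are admissible for $V(s_n)$ and satisfy $W_w(V(s_n))\ge y$. We put $N_n(s)=N_n(s,m)$.*

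When $V=J^*$, $N_n(s)$ counts the beginnings of incentive compatible plans. A larger $V$ gives finite horizon approximations of the kind studied in section 4 of [10].

We call $y\in I$ *regular at $s$* if it is not the utility of an eventually periodic plan from $s$. In particular $m$ is regular. The *growth rate* of a nonnegative sequence is the limit superior of its $n$-th roots.

### 2.1 The fixed points

For $J:S\to I\cup\{-\infty\}$ define
$$(\hat TJ)(s)=\max\{W_x(J(F(x))):\ s(x)=s,\ W_x(J(F(x)))\ge D(x)\},$$
with $W_x(-\infty)=\max\emptyset=-\infty$. "Fixed point" will always refer to $\hat T$.

The operator $T$ of [10] imposes $J(s)\ge D(x)$ instead. Every fixed point of $\hat T$ is one of $T$. Indeed the maximiser has $D(x)\le J(s)$, and any pair at $s$ with $D(x)\le J(s)$ has $W_x(J(F(x)))\le J(s)$.

By selecting a maximiser at each state, we see that the finite values of a fixed point are utilities of incentive compatible stationary plans. So there are finitely many fixed points, and $J^*$, which clearly is one, is the largest. The maximum of two fixed points is a fixed point, since $\hat T$ preserves pointwise maxima. Backward induction gives, for every fixed point $J$,
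$$w\text{ admissible for }v\le J(s_n)\quad\Longrightarrow\quad W_w(v)\le J(s_0).\tag{2.1}$$

**Definition 2.5** *A regime is a fixed point, not identically $-\infty$, that is not the maximum of two smaller fixed points.*

A cycle $\ell$ is *sustainable* if its infinite repetition is incentive compatible. Let $U_\ell$ be the utility of that repetition, and define
$$J_\ell(s)=\sup\{W_w(U_\ell):\ w\text{ goes from }s\text{ to }s(\ell)\text{ and is admissible for }U_\ell\}.$$

**Proposition 2.6** *Assume (A.1) to (A.3). The regimes are exactly the functions $J_\ell$ with $\ell$ sustainable, and each arises from a cycle without repeated states. For every fixed point $J$,*
$$J_\ell\le J\iff U_\ell\le J(s(\ell)).\tag{2.2}$$

**Proof.** The empty path may be omitted from the supremum, since $\ell$ gives the same value. Consider the paths in the supremum that begin with $x$. If there are any, their supremum is $W_x(J_\ell(F(x)))\ge D(x)$. There are some whenever $W_x(J_\ell(F(x)))>D(x)$.

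Hence the finite values of $J_\ell$ are utilities of stationary plans. By (A.3) the case $W_x(J_\ell(F(x)))=D(x)$ does not occur, so $J_\ell$ is a fixed point. Now (2.2) follows from (2.1). It shows that $J_\ell\le\max(J,J')$ implies $J_\ell\le J$ or $J_\ell\le J'$, so $J_\ell$ is a regime.

Let $J$ be any fixed point, and follow a stationary selection of maximisers from a state where $J(s)>-\infty$. We reach a sustainable cycle $\ell$ without repeated states, with $U_\ell=J(s(\ell))$. Then $J_\ell\le J$ and $J_\ell(s)=J(s)$. So $J$ is a maximum of such functions, and if it is a regime it equals one of them. ∎

We say that $\ell$ is a cycle *of* the regime $J_\ell$. Let $\lambda_J>0$ be the growth rate of the weight of the cycles of $J$ of length $n$. The *period* of $J$ is the greatest common divisor of the lengths of its cycles. Let $q$ be a common multiple of the periods of all regimes.

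**Theorem 2.7** *Assume (A.1) to (A.3), and let $y<J^*(s)$ be regular at $s$. Call a regime $J$ accessible if $J(s)>y$. Let $\lambda$ be the largest $\lambda_J$ among accessible regimes. Let $k+1$ be the largest length of a chain $J_1<\cdots<J_{k+1}$ of distinct accessible regimes, in the pointwise order, with $\lambda_{J_i}=\lambda$ for all $i$. Then there are positive constants $c_0,\ldots,c_{q-1}$ such that*
$$N_n(s,y)=\big(c_{\,n\bmod q}+o(1)\big)\,n^k\lambda^n .$$

Note that $\lambda$ and $k$ do not depend on $V$. So the truly incentive compatible beginnings form a share, bounded away from zero, of the paths admitted by any of these finite horizon approximations.

The proof occupies the next two sections, in which (A.1) to (A.3) are assumed throughout.

## 3 The graph of promises

We may replace $D(x)$ by $\max\{D(x),W_x(m)\}$. This changes neither admissibility nor $\hat T$, and it preserves (A.3).

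The *promise* left after the path $w$, when utility $y$ was owed at its start, is
$$g_w(y)=\min\{v\in I:\ w\text{ is admissible for }v,\ W_w(v)\ge y\}.$$
It is undefined if there is no such $v$. It is nondecreasing in $y$, and
$$g_x(y)=W_x^{-1}(\max\{y,D(x)\}),\qquad g_{ww'}=g_{w'}\circ g_w .$$
By (A.3), $g_x$ takes numbers regular at $s(x)$ to numbers regular at $F(x)$.

A *vertex* is a pair $(s,y)$ with $y$ regular at $s$. The pair $x$ gives a step from $(s(x),y)$ to $(F(x),g_x(y))$ whenever the latter is defined. A *walk* is a sequence of steps. Thus $N_n(s,y)$ is the weight of the walks of length $n$ from $(s,y)$ whose final promise is at most $V(s_n)$.

A step is *binding* if $y\le D(x)$. It then arrives at $(F(x),g_x(m))$. We call these finitely many vertices the *renewal vertices*. Along a walk with no binding step, the promises form a schedule.

**Lemma 3.1** *Let $w$, of length $n\ge l$, have a schedule with $y_t-D(x_t)>\delta_l$ for all $t<n$, and let $w'$ consist of its last $l$ pairs. If $y<y_0-\delta_n$, then $g_w(y)=g_{w'}(m)$. If $y>y_0+\delta_n$, then $g_w(y)$ is undefined.*

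**Proof.** Changing the terminal value changes $y_t$ by at most $\delta_{n-t}$. In the first case, the requirement $W_w(v)\ge y$ and all constraints before $w'$ hold for every $v\in I$. In the second, $W_w(v)\ge y$ holds for none. ∎

### 3.1 The classes

A *class* is a strongly connected component of the graph that contains a nonempty closed walk.

**Proposition 3.2** *There is a bijection $J\mapsto Z_J$ from regimes to classes such that:*

*(i) the closed walks in $Z_J$ are the cycles of $J$, and each contains a renewal vertex;*

*(ii) a vertex $(s,y)$ leads to $Z_J$ if and only if $y<J(s)$;*

*(iii) $Z_J$ leads to $Z_{J'}$ if and only if $J\le J'$.*

**Proof.** If $\ell$ is a closed walk at $(s(\ell),y)$, then every power $\ell^j$ is admissible for $y$, and $W_{\ell^j}(y)\ge y$. Letting $j\to\infty$ shows that $\ell$ is sustainable and that $y\le U_\ell$. By regularity $y<U_\ell$.

Conversely let $\ell$ be sustainable. Its constraints hold strictly, by (A.3). Lemma 3.1 gives a regular number $a<U_\ell$ such that, for every $y<U_\ell$, $g_{\ell^j}(y)=a$ for all large $j$. Taking $y=a$ gives $g_\ell(a)=a$. So $\ell$ is a closed walk at exactly one vertex, $z_\ell=(s(\ell),a)$. This walk has a binding step, because $W_\ell(a)\ne a$.

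If $w$ leads from $(s,y)$ to $z_\ell$, then $y\le W_w(a)<W_w(U_\ell)\le J_\ell(s)$. If $y<J_\ell(s)$, then some path $w$ to $s(\ell)$ has $g_w(y)\le U_\ell$. The inequality is strict by regularity, so $w\ell^j$ leads to $z_\ell$ for large $j$. Hence $(s,y)$ leads to $z_\ell$ if and only if $y<J_\ell(s)$.

In particular $z_\ell$ leads to $z_{\ell'}$ if and only if $a<J_{\ell'}(s(\ell))$. This holds if $J_\ell\le J_{\ell'}$. Conversely, if it holds, then (2.1) gives $W_{\ell^j}(a)\le J_{\ell'}(s(\ell))$ for all $j$. Passing to the limit and using (2.2), we get $J_\ell\le J_{\ell'}$. The sets $Z_J=\{z_\ell:J_\ell=J\}$ therefore have the stated properties. ∎

Walks between two given vertices of a class have a growth rate that does not depend on the two vertices. Every cycle of $J$ can be rotated to start at one of finitely many renewal vertices, so in $Z_J$ this rate is $\lambda_J$.

### 3.2 Ties

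A set $H\subseteq X$ is *flat* if some $\varphi:S\to I$ satisfies
$$\varphi(s(x))=W_x(\varphi(F(x)))\ge D(x)\quad\text{for all }x\in H.\tag{3.1}$$
A *tie* is a nonempty flat set that is strongly connected as a graph on its states. On a tie, $\varphi(s)$ is the utility of every plan from $s$ that stays in it, including stationary ones. So the inequalities in (3.1) are strict. Fix $L_0\geq1$ such that $\delta_{L_0}$ is smaller than the slack of every one of these inequalities, in every tie.

By (2.2) all cycles in a tie $H$ belong to one regime $J(H)$, and $\varphi\le J(H)$ on the states of $H$. Let $\rho(H)$ be the spectral radius of the weighted adjacency matrix of $H$.

For a regime $J$, let $H_J$ be the set of pairs that occur in its cycles. It is strongly connected by Proposition 3.2. We call the regime *flat* if $H_J$ is flat.

**Lemma 3.3** *Let $H$ be a tie, $J=J(H)$, and $h$ a path in $H$ of length $L_0$ ending at $s$. Then $z=(s,g_h(m))$ lies in $Z_J$, and every cycle in $H$ that ends with $h$ is a closed walk at $z$. Moreover $\rho(H)\le\lambda_J$, with equality if and only if $H=H_J$.*

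**Proof.** By Lemma 3.1, $z_\ell=z$ for each such cycle $\ell$. By the Perron–Frobenius theorem these cycles have weight at least a constant times $\rho(H)^n$, for large $n$ divisible by the period of $H$. Hence $\rho(H)\le\lambda_J$, and equality is clear if $H=H_J$.

The generating series of closed walks at $z$ within $H$ diverges at $1/\rho(H)$. So the series of first returns within $H$ is at least 1 there. If $H\ne H_J$, there is a further first return, which uses a pair outside $H$. The full series of first returns then exceeds 1 at some point smaller than $1/\rho(H)$, and $\lambda_J>\rho(H)$. ∎

### 3.3 The order of visits

Fix the initial vertex $z_0=(s,y)$ of Theorem 2.7. Let $\Gamma$ be the finite set consisting of $y$, the utilities of all stationary plans, and the promises $g_w(m)$ with $|w|\le L_0+1$. Fix $L\ge L_0$ such that distinct elements of $\Gamma$ differ by more than $2\delta_L$.

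A walk *visits* the regime $J$ when it is at a renewal vertex of $Z_J$, and also when it uses $L$ consecutive pairs of a tie $H$ with $J(H)=J$. We call the second kind of visit a *run* in $H$.

**Lemma 3.4** *(i) If a visit to $J$ ends no later than a visit to $J'$ begins, then $J\le J'$.*

*(ii) A walk from $z_0$ visits only accessible regimes.*

*(iii) If $J$ is flat, all pairs between two runs in $H_J$ belong to $H_J$.*

**Proof.** Let a visit to $J'$ begin at time $i$. Stop the walk at the end of the visit, and let $(y_t)$ be the schedule that ends at the final promise. Each $y_t$ is at least the promise at time $t$. We claim that
$$y_t\le J'(s_t)+\delta_L,\qquad t\le i.\tag{3.2}$$

For a visit to a renewal vertex this follows from (2.1). For a run, let $y'_t$ be the values computed backward from the terminal value $\varphi(s_{i+L})$. Then $|y_t-y'_t|\le\delta_L$ for $t\le i$, and $y'_i=\varphi(s_i)\le J'(s_i)$. Suppose that $t<i$ and $y'_{t+1}\le J'(s_{t+1})$. Then
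$$g_{x_t}(m)\le y_{t+1}\le J'(s_{t+1})+\delta_L ,$$
so $g_{x_t}(m)\le J'(s_{t+1})$ by the choice of $L$. Thus $x_t$ is admissible for $J'(s_{t+1})$, and $y'_t\le W_{x_t}(J'(s_{t+1}))\le J'(s_t)$. This proves (3.2).

By (3.2) and the choice of $L$, any element of $\Gamma$ that is regular at $s_t$ and at most $y_t$ is strictly below $J'(s_t)$. Applied to the initial promise, this gives (ii). Applied to a renewal vertex of $Z_J$, it gives (i) by Proposition 3.2. If the earlier visit is a run beginning at time $t$, its function $\varphi$ satisfies $\varphi(s_t)\le y_t+\delta_L\le J'(s_t)+2\delta_L$. Hence $\varphi(s_t)\le J'(s_t)$, and (2.2) gives (i).

For (iii), suppose $x$ is the first pair outside $H_J$ between the two runs, and let $h$ be the $L_0$ pairs before it. The promise after $x$ is at least $g_{hx}(m)\in\Gamma$, so $g_{hx}(m)<J(F(x))$. By Lemma 3.3 and Proposition 3.2, $x$ leads from a vertex of $Z_J$ to a vertex that leads back to $Z_J$. So $x\in H_J$, a contradiction. ∎

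## 4 Counting the walks

In this section $\lambda$ denotes the growth rate of the weight of all walks from $z_0$. We shall see that it equals the number in Theorem 2.7.

Since $J^*$ is a maximum of regimes, some regime is accessible. Every accessible regime has $\lambda_J\le\lambda$, so $\lambda>0$. An accessible regime is *critical* if $\lambda_J=\lambda$. A *critical run* is a run in $H_J$ for a critical flat regime $J$. "Reachable" means reachable from $z_0$.

**Lemma 4.1** *For each $\sigma>\lambda$ there is $C_\sigma$ such that the walks $w$ from any reachable vertex satisfy $\sum_w p(w)\sigma^{-|w|}\le C_\sigma$.*

**Proof.** The sum is finite at each reachable vertex and nonincreasing in the promise. So it suffices to show that every reachable vertex lies weakly above one of finitely many reachable vertices with the same state.

Call the part of a walk from $z_0$ after its last binding step its *tail*; this is the whole walk if no step binds. Suppose that the tail contains a cycle $\ell$, which changes the promise from $a$ to $b$. If $b\ge a$, delete the cycle. If $b<a$, repeat it until one of its copies has a binding step. This must happen, since otherwise $a\in W_{\ell^j}(I)$ for all $j$, and then $a=U_\ell=b$.

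Either operation shortens the tail and does not raise the final promise. We end with a tail shorter than $|S|$ that starts at $z_0$ or at a renewal vertex. There are finitely many of these. ∎

### 4.1 Walks on which the constraint never binds

The next lemma is the main estimate. A walk that keeps its promise exactly, and spends little time in ties, can be improved in exponentially many ways. The places where it was improved can be recovered from the result. Such walks must therefore be exponentially rare among all walks.

**Lemma 4.2** *There are $C$ and $\theta<\lambda$ such that, from any reachable vertex, the walks of length $n$ with no binding step and no critical run have weight at most $C\theta^n$.*

**Proof.** *Step 1.* Call a path flat if its set of pairs is flat. We claim that there is $\gamma>0$ such that every schedule of a path that is not flat has two times $i,j$ with
$$s_i=s_j,\qquad y_j>y_i+\gamma.\tag{4.1}$$
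Otherwise there would be a sequence of schedules, of paths using the same nonflat set of pairs, in which the oscillation of the values at each state tends to zero. A convergent subsequence of those values would satisfy (3.1).

*Step 2.* Cut the walks of the lemma into $b$ blocks of a length $K$ to be chosen. A final incomplete block affects only $C$, so let $n=bK$.

A flat block consists of at most $|S|$ paths, each empty or in a tie, separated by single pairs. If one of these paths, in a tie $H$, has length at least $L$, then $J(H)$ is accessible by Lemma 3.4. Since there is no critical run, Lemma 3.3 then gives $\rho(H)<\lambda$. So we can fix $K$ and $\mu<\lambda$ such that the flat blocks that can occur have total weight at most $\mu^K$.

Let $B$ be the weight of all paths of length $K$. For $\tau\in(0,1)$, the walks with at most $\alpha b$ nonflat blocks have weight at most
$$\tau^{-\alpha b}(\mu^K+\tau B)^b .$$
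We choose first $\tau$ and then $\alpha>0$ so small that this has growth rate, in $n$, below $\lambda$. It remains to consider walks with more than $\alpha b$ nonflat blocks.

*Step 3.* Let $u=x_0\ldots x_{K-1}$ be a nonflat block. Its promises $y_0,\ldots,y_K$ form a schedule. Select $i,j$ as in (4.1), by a fixed rule depending only on $u$ and $y_0$, and put
$$u^*=x_0\ldots x_{i-1}\,x_j\ldots x_{K-1}.$$
This deletes a cycle if $j>i$ and repeats one if $j<i$. The path $u^*$ has the same end states as $u$, has length at most $2K$, and is admissible for $y_K$. By strict monotonicity and compactness there is $\gamma'>0$, independent of the block and its promises, such that
$$W_{u^*}(y_K)\ge y_0+\gamma'.\tag{4.2}$$

Fix $r$ with $\delta_{rK}<\gamma'$. Choose a residue class modulo $r+1$, and call a block a *candidate* if its index lies in that class and it is not among the last $r$ blocks. Let $\mathcal W$ be the set of walks under consideration that have at least $(\alpha b-r)/(r+1)$ nonflat candidates. Every remaining walk belongs to $\mathcal W$ for one of the $r+1$ choices.

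For $w\in\mathcal W$ and a set $E$ of its nonflat candidates, let $w^E$ be obtained by replacing each $u\in E$ by $u^*$. Working backward from the final promise of $w$, we see that $w^E$ has a schedule whose values at the ends of blocks are at least the old ones. So $w^E$ is a walk from the same vertex.

*Step 4.* We try to recover $(w,E)$ by reading $w^E$ from the left. Suppose $w$ is known up to the start of a candidate, at time $t$. Then its promise $y_t$ is known. Let $e$ be the next $rK$ pairs of $w^E$.

If the candidate was not replaced, then $y_t\in W_e(I)$. If it was, then $e$ is an initial part of $u^*$ followed by $r$ unchanged blocks. By (4.2), $W_e(I)$ contains a number at least $y_t+\gamma'$. Its length is less than $\gamma'$, so $y_t\notin W_e(I)$.

Thus each replacement is detected. At each one, guess the original block uniformly among the $A=|X|^K$ sequences of $K$ pairs. A correct guess determines $u^*$, and the reading continues. This procedure returns $(w,E)$ with probability $A^{-|E|}$. So for every path $w'$,
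$$\sum_{(w,E):\,w^E=w'}A^{-|E|}\le1.\tag{4.3}$$

*Step 5.* There is $\eta>0$ such that
$$p(w^E)\sigma^{-|w^E|}\ge\eta^{|E|}p(w)\sigma^{-n}\quad\text{for all }\sigma\in(\lambda,2\lambda].$$
Multiply by $A^{-|E|}$ and sum over $(w,E)$. By (4.3) and Lemma 4.1,
$$(1+\eta/A)^{(\alpha b-r)/(r+1)}\;\sigma^{-n}\sum_{w\in\mathcal W}p(w)\le C_\sigma .$$
The first factor grows exponentially in $n$, at a rate independent of $\sigma$. Taking $\sigma$ close enough to $\lambda$ proves the lemma. ∎

**Lemma 4.3** *Let $J$ be critical, and let $b_n(z,z')$ be the weight of the walks of length $n$ from $z\in Z_J$ to $z'\in Z_J$. Then $b_n(z,z')\lambda^{-n}$ has a finite limit along each residue class modulo $q$. The limit is positive if $z=z'$ and $q$ divides $n$.*

**Proof.** The series of first returns to $z'$ is at most 1 at $1/\lambda$, since $\lambda_J=\lambda$. We use the renewal theorem ([5], chapter XIII). A renewal sequence of period $d$ converges along multiples of $d$ to $d$ divided by the mean return time. The limit is zero if the mean is infinite or the return law is defective. This gives convergence for $z=z'$.

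The series of first passages from $z$ to $z'$ is finite at $1/\lambda$, because prefixing a fixed walk turns them into first returns. Convergence in general follows by convolution.

It is enough to prove positivity at one vertex of the class. If $J$ is flat, it follows from Lemma 3.3 and the Perron–Frobenius theorem.

If $J$ is not flat, let $R(\xi)$ be the finite matrix of generating series of the nonempty walks between renewal vertices of $Z_J$ that meet no renewal vertex on the way. Only the last step of such a walk can bind. By Lemma 3.4(i) the walk contains no critical run. So by Lemma 4.2, $R$ is analytic for $|\xi|<1/\theta$.

For a renewal vertex $z$, the series $\sum_n b_n(z,z)\xi^n$ is an entry of $(\mathrm{Id}-R(\xi))^{-1}$, and hence is meromorphic in that disc. It has nonnegative coefficients and radius of convergence $1/\lambda$, so by Pringsheim's theorem it has a pole at $1/\lambda$. Therefore $b_n(z,z)\lambda^{-n}$ does not tend to zero. ∎

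### 4.2 Proof of Theorem 2.7

*Step 1: decomposition.* Read a walk from $z_0$ from left to right, and at each position apply the first of the following rules that fits.

1. If the current vertex is a renewal vertex of $Z_J$, where $J$ is critical, is not flat and has not yet had a stay, open a *stay* in $J$. It lasts until the final visit to a renewal vertex of $Z_J$, and may be empty.
2. If a critical run in $H_J$ begins here, open a stay in $J$, using a fixed order to choose among regimes if necessary. It lasts as long as the pairs remain in $H_J$.
3. Otherwise advance one step.

Reading resumes at the end of each stay. We obtain
$$w=u_0h_1u_1\ldots h_ju_j ,$$
where the $h_i$ are the stays. We call the $u_i$ *links*. By Lemma 3.4(i) the regimes of successive stays are nondecreasing. They are distinct, by rule 1 and Lemma 3.4(iii). So they form a chain of critical regimes.

*Step 2: links are short.* A link has no critical run, and in its interior it meets no renewal vertex of a critical nonflat regime. Find the first renewal vertex in its interior, set aside the closed walk up to the last interior visit to that vertex, and continue in the same way.

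This divides the link into at most $|X|$ closed walks and $|X|+1$ segments in which only the last step can bind. Each nonempty closed walk either lies in a regime with $\lambda_J<\lambda$, or lies in a critical flat regime and is shorter than $L$. Lemma 4.2 applies to the segments. So, after enlarging $C$ and $\theta<\lambda$, the links of length $l$ that can follow any given past have weight at most $C\theta^l$.

If no regime were critical, every walk would be one link, contrary to the definition of $\lambda$. So $\lambda$ is the number in Theorem 2.7, and $j\le k+1$.

The stays of length $l$ that can follow any given past have weight $O(\lambda^l)$, by Lemma 4.3 or the Perron–Frobenius theorem. Hence the walks of length $n$ with $j\le k$ have weight $o(n^k\lambda^n)$. Those with $j=k+1$ whose links have total length above $l_0$ have weight at most
$$C'n^k\lambda^n\sum_{l>l_0}(l+1)^{k+1}(\theta/\lambda)^l.\tag{4.4}$$
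The sum tends to zero as $l_0\to\infty$. So to prove that $N_n(s,y)/(n^k\lambda^n)$ has a finite limit along each residue class, we may fix a chain of length $k+1$ and all the links. For any fixed $L'$ we may also discard the walks with a stay shorter than $L'$, since their weight is $o(n^k\lambda^n)$.

*Step 3: long stays can be chosen independently.* Fix in addition the first $L$ pairs of every stay, the last $L$ pairs of every flat stay, and the final vertex of every other stay. There are finitely many choices.

Suppose that the vertex at which a flat stay begins is determined by these data. Its promise is regular, so it differs from the value of $\varphi$ at that state. Apply Lemma 3.1 to the sufficiently long paths in $H_J$ with the prescribed ends. Either none of them is a walk from that vertex, or all are, with the same final vertex.

By induction over the stays, there is therefore $L'\ge2L$ with the following property. If all stays have length at least $L'$, the fixed data determine the vertices along every link and along the first $L$ pairs of every stay.

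Suppose that one such walk is counted in $N_n(s,y)$ for some $n$. Replace each flat stay by any path in $H_J$ with the prescribed ends. Replace each other stay by any walk with the prescribed first $L$ pairs and final vertex. If the replacements have length at least $L'$, the result is a walk with the same final vertex, so it too is counted.

Its decomposition is the intended one. The choice of rule depends only on the vertex, the next $L$ pairs and the earlier stays. The end of a flat stay depends only on the pair that follows it. Finally, by Lemma 3.4(i), a regime cannot be visited after the first $L$ pairs of the following stay, so the end of a nonflat stay is also unchanged.

Thus the weight of these walks, divided by $\lambda^n$, is a constant times a shifted convolution of $k+1$ sequences. Each sequence converges along residue classes modulo $q$, by Lemma 4.3 or the Perron–Frobenius theorem. Such a convolution, divided by $n^k$, also converges along residue classes. With (4.4), this proves that the limits $c_0,\ldots,c_{q-1}$ exist.

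*Step 4: the limits are positive.* Take a chain $J_1<\cdots<J_{k+1}$ of critical regimes and vertices $z_i\in Z_{J_i}$. By Proposition 3.2 there are walks from $z_{i-1}$ to $z_i$; fix shortest ones. At each $z_i$, $i\geq1$, insert a closed walk of length divisible by $q$. At the end, add fewer than $q$ steps within $Z_{J_{k+1}}$ to obtain length $n$.

The final promise is below $J_{k+1}\le J^*\le V$, so the walk is counted. Different insertions give different walks, since a class that has been left is never entered again. By Lemma 4.3 their total weight is at least a positive constant times $n^k\lambda^n$ for large $n$. ∎

## 5 The utility of a typical plan

Draw one of the paths counted by $N_n(s)$, with probability proportional to its weight, and let $Y_n=W_w(V(s_n))$. This differs by at most $\delta_n$ from the utility of any plan beginning with $w$.

**Corollary 5.1** *Assume (A.1) to (A.3) and $J^*(s)>-\infty$.*

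*(i) Along each residue class modulo $q$, $Y_n$ converges in distribution. The largest point in the support of the limit is $\bar J(s)$. Here the fixed point $\bar J$ is the maximum of the least elements of the chains of length $k+1$ in Theorem 2.7, taken with $y=m$.*

*(ii) Every regime $J$ with $J(s)>-\infty$ equals $\bar J$ for some positive integer weights.*

**Proof.** (i) We have $\Pr(Y_n\ge y)=N_n(s,y)/N_n(s)$. Let $y$ be regular. If $y>J^*(s)$, the numerator vanishes for large $n$ by compactness. Otherwise Theorem 2.7 applies to both terms, so the ratio converges along residue classes.

The limit is positive exactly when one of the longest chains for $(s,m)$ is accessible from $(s,y)$, that is, when $y<\bar J(s)$. Regular numbers are dense in $I$, and the claim follows.

(ii) By Proposition 2.6, $J=J_\ell$ for a cycle without repeated states. Its pairs form a tie $H$. Give them weight $P$, and give all other pairs weight 1. Then $\lambda_J\ge P$.

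By Lemma 3.4(i), a sustainable cycle whose repetition contains a run in $H$ is a cycle of $J$. So every other regime has growth rate at most $|X|P^{1-1/L}$. If $P>|X|^L$, then $J$ is the only critical regime. ∎

Integer weights amount to listing some actions several times, which changes neither the operator nor the value function.

## 6 Conclusions

For finite problems satisfying (A.1) to (A.3), the multiplicity of fixed points records the structure of the set of incentive compatible plans. The irreducible fixed points of $\hat T$ play the part that communicating classes play for a nonnegative matrix. Their growth rates give the exponential factor in the number of plans, and their chains give the polynomial factor. The largest fixed point describes the best plan, while a lower one may describe the best of the typical plans.

The third example of section 1.1 shows that the formula for $k$ can fail without (A.3). We have not shown that an asymptotic formula of the same form holds for every $D$. Nor have we treated several simultaneous constraints, where promises are no longer totally ordered and the improvement used in Lemma 4.2 is not available.

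## References

[1] Abreu, D., D. Pearce and E. Stacchetti (1990), "Toward a Theory of Discounted Repeated Games with Imperfect Monitoring", *Econometrica*, 58, 1041–1063.

[2] Berg, K. and M. Kitti (2019), "Equilibrium Paths in Discounted Supergames", *Discrete Applied Mathematics*, 260, 1–27.

[3] Buzzi, J. (2005), "Subshifts of Quasi-Finite Type", *Inventiones Mathematicae*, 159, 369–406.

[4] Conley, C. (1978), *Isolated Invariant Sets and the Morse Index*, American Mathematical Society.

[5] Feller, W. (1968), *An Introduction to Probability Theory and Its Applications*, vol. I, third edition, Wiley.

[6] Hinrichs, G., M. Kolb and V. Wachtel (2020), "Persistence of One-Dimensional AR(1)-Sequences", *Journal of Theoretical Probability*, 33, 65–102.

[7] Hofbauer, F. (1979), "On Intrinsic Ergodicity of Piecewise Monotonic Transformations with Positive Entropy", *Israel Journal of Mathematics*, 34, 213–237.

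[8] Kocherlakota, N. (1996), "Implications of Efficient Risk Sharing without Commitment", *Review of Economic Studies*, 63, 595–609.

[9] Rothblum, U. G. (1975), "Algebraic Eigenspaces of Nonnegative Matrices", *Linear Algebra and Its Applications*, 12, 281–292.

[10] Rustichini, A. (1996), "Dynamic Programming Solution of Incentive Constrained Problems", CentER Discussion Paper 9697, Tilburg University; published in *Journal of Economic Theory*, 78 (1998), 329–354. We follow the discussion paper.

[11] Vysotsky, V. and V. Wachtel (2023), "Persistence of AR(1) Sequences with Rademacher Innovations and Linear Mod 1 Transforms", arXiv:2305.10038.
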